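# A Short Proof of the Feasibility Condition and the Cut-Set Bound for Network Error Correction Flows

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof of the two main results of Xiao, Li, Zhao, Xu, and Wang on network error correction flows. The setting is deterministic zero-error unicast over a finite directed network, possibly cyclic, with unit delays and no upper limit on the edge-flows. An omniscient adversary controls one unknown edge set from a given family. The first result says that some flow supports a positive rate exactly when no two sets of the family cover a source-sink cut. The second is a cut-set outer bound on the feasible flows. We show that the necessity half of the first result and the whole of the second are cases of one inequality, which is proved by letting two runs of a code copy from each other. Sufficiency follows by letting every node forward all that it knows.**

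***Index Terms*—Byzantine adversary, network error correction, feasibility, cut-set bound, feedback.**

## I. Introduction

A network can deliver a message over corrupted links if it carries enough redundancy in the right places. Two questions precede any attempt to allocate this redundancy: whether any allocation works, and how much flow must cross each cut.

For links of equal capacity, the Singleton argument [1] was carried over to networks in [2]. Unequal capacities were studied in [3], for an adversary that controls any $z$ edges. That work showed that the backward edges of a cut matter. It bounded the capacity of a two-node network by three separate arguments [3, Lemma 2]. Related bounds for adversarial nodes were derived in [4].

The existence question has a longer history in distributed computing. Connectivity conditions for a bounded number of faulty nodes were found in [5] and [6]. Arbitrary families of faulty sets were treated in [7] for two-way links, and in [8] for one-way links without feedback. Related cut conditions were proved in [9] and [10] by flooding the message along paths.

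Xiao *et al.* [11] answered the first question and gave a bound for the second, for an arbitrary directed network and an arbitrary family of edge sets. Their feasibility condition [11, Theorem 1] and cut-set bound [11, Theorem 2] rest on five lemmas, one of which is stated without proof. The main obstacle to a short proof is feedback. The words sent across a cut may depend on the attack, so a message need not have a single codeword.

*Example 1:* Join the source and the sink by three forward edges and one backward edge, each of capacity 1, and let the adversary control any one edge. The capacity is 2 [3, Lemma 2 and Section V]. The usual Singleton argument would delete two forward edges and give the false bound 1.

This paper makes three contributions.

1) We derive the necessity of the feasibility condition and every clause of the cut-set bound from one inequality (Lemma 2). A single attack proves it, with cycles and feedback allowed.
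2) We prove sufficiency directly from the cut condition, by counting the nodes that can tell two runs apart. No paths are selected and no decoding rule is designed.
3) We show that the same argument gives a sharper outer bound and a multicast version of the feasibility condition.

The ingredients are classical. Making two executions look alike is the standard impossibility technique of [5], [6], and [12]. Erasing some edges before applying a Singleton argument appears in [3, Lemma 5]. Forwarding everything is the full-information protocol, which goes back to [13]. What we contribute is their arrangement into one short proof. No outside result is used in that proof.

*Paper Outline:* Section II states the model. Section III proves the key inequality and the feasibility condition. Section IV deduces the cut-set bound and two extensions. Section V compares the proof with earlier ones, and Section VI concludes.

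*Notations:* For a list $\mathbf f_{\mathcal E}=(f_e:e\in\mathcal E)$ of nonnegative reals and a set $\mathcal U\subseteq\mathcal E$, we write $\|\mathbf f_{\mathcal U}\|_1=\sum_{e\in\mathcal U}f_e$. An empty sum is 0. The symmetric difference of sets is written $\triangle$.

## II. Problem Formulation

We use the model of [11]. The network is a finite directed graph $\mathcal G=(\mathcal V,\mathcal E)$, in which cycles and parallel edges are allowed. It has a source $v_s$ and a sink $v_t\ne v_s$. The adversary is described by a family $\mathcal A$ of subsets of $\mathcal E$. A rate $R>0$ is fixed.

A code of length $N$ has a message set $\mathcal M$ of size $\lceil 2^{NR}\rceil$. In slot $i\in\{1,\dots,N\}$, a symbol $x_{e,i}$ is sent on each edge $e$, and the edge delivers a symbol $y_{e,i}$. The *view* of a node at time $i$ consists of the symbols delivered on its incoming edges in slots $1,\dots,i$. The view of $v_s$ also contains the message. The code specifies

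- each symbol $x_{e,i}$, as a function of the view of $\mathrm{Tail}(e)$ at time $i-1$;
- an estimate of the message, as a function of the view of $v_t$ at time $N$.

The words $x_e^N$ and $y_e^N$ range over a finite set attached to $e$. The code is *on the flow* $\mathbf f_{\mathcal E}$ if this set has at most $2^{Nf_e}$ members for every $e$. We single out one member of each set and call it the *blank* word.

A *run* is an execution of the code, given by the message and the delivered words. An edge is *intact* in a run if $y_e^N=x_e^N$, and *altered* otherwise. The code is *$\mathcal A$-error-correcting* if the estimate is right in every run whose altered edges lie in one member of $\mathcal A$. A flow is *feasible* if there is such a code on it. The feasible region $\mathcal F_{R,\mathcal A}$ is the closure of the set of feasible flows. No upper limit is placed on the edge-flows.

A set $\mathcal V_s\subseteq\mathcal V$ with $v_s\in\mathcal V_s$ and $v_t\notin\mathcal V_s$ defines a *cut* $\mathcal E_c=\mathcal E_c^F\cup\mathcal E_c^B$. The forward set $\mathcal E_c^F$, also called a *source-sink cut*, consists of the edges that leave $\mathcal V_s$. The backward set $\mathcal E_c^B$ consists of the edges that enter $\mathcal V_s$.

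## III. Feasibility

This section proves the following result, which is [11, Theorem 1].

*Theorem 1 (Feasibility):* Let $R>0$. The region $\mathcal F_{R,\mathcal A}$ is empty if and only if $\mathcal E_c^F\subseteq\mathcal E_1\cup\mathcal E_2$ for some source-sink cut $\mathcal E_c^F$ and some $\mathcal E_1,\mathcal E_2\in\mathcal A$.

We need two lemmas. The first only records that each side of a cut is a deterministic machine.

*Lemma 1:* Fix a code and a cut, and consider the runs that alter only edges of the cut. The views in $\mathcal V_s$ are determined by the message and the words delivered on $\mathcal E_c^B$. The views outside $\mathcal V_s$ are determined by the words delivered on $\mathcal E_c^F$.

*Proof:* Fix one side and use induction on time. At time 0, only $v_s$ has a nonempty view. The views on the chosen side at time $i-1$ determine the symbols that it sends in slot $i$. An edge that ends on this side either starts there and delivers one of these symbols, or is a cut edge whose word is given. □

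*Lemma 2 (Key Inequality):* Fix a cut and sets $\mathcal E_1,\mathcal E_2\in\mathcal A$, and let $\mathcal U=\mathcal E_c^F\setminus(\mathcal E_1\cup\mathcal E_2)$. Assume that

$$\text{(a) }\ \mathcal U=\varnothing,\qquad\text{or (b) }\ \mathcal E_1=\mathcal E_2,\qquad\text{or (c) }\ \mathcal E_c^B\subseteq\mathcal E_1\cap\mathcal E_2 .$$

Then every $\mathbf f_{\mathcal E}\in\mathcal F_{R,\mathcal A}$ satisfies

$$\|\mathbf f_{\mathcal U}\|_1\ge R. \tag{1}$$

*Proof:* Since (1) is preserved under limits, we may assume that there is an $\mathcal A$-error-correcting code on $\mathbf f_{\mathcal E}$. Put

$$\mathcal Z=\mathcal E_c\cap\mathcal E_1\cap\mathcal E_2,\qquad \mathcal D=\mathcal E_c^F\cap(\mathcal E_1\triangle\mathcal E_2). \tag{2}$$

Each forward edge lies in exactly one of $\mathcal Z$, $\mathcal D$, and $\mathcal U$. Call a run *tame* if the edges of $\mathcal Z$ deliver blanks and the edges outside $\mathcal Z\cup\mathcal D$ are intact.

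(Step 1) *All tame runs with message $m$ send the same list of words $u(m)$ on $\mathcal U$.* In case (a), the list is empty. In case (b), we have $\mathcal D=\varnothing$, so there is only one such run. In case (c), all backward edges deliver blanks, and Lemma 1 applies.

(Step 2) *The map $u$ is injective.* Suppose $u(m_1)=u(m_2)$. Build two tame runs together, slot by slot, with message $m_j$ in run $j$. An edge of $\mathcal D$ lies in $\mathcal E_j$ for exactly one $j$. In run $j$, let it deliver the symbol sent on it in the other run, and leave it intact in that other run. This is not circular, because the symbols sent in a slot depend only on the messages and on earlier slots.

Run $j$ alters only edges of $\mathcal E_j$, so its estimate is $m_j$. But every forward edge delivers the same word in the two runs. On $\mathcal Z$ the word is blank, on $\mathcal D$ it is copied, and on $\mathcal U$ we have $u(m_1)=u(m_2)$. By Lemma 1, the sink has the same view in both runs. Hence $m_1=m_2$.

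Counting the possible values of $u$ gives $2^{NR}\le|\mathcal M|\le 2^{N\|\mathbf f_{\mathcal U}\|_1}$. □

*Proof of Theorem 1:* (1) Suppose $\mathcal E_c^F\subseteq\mathcal E_1\cup\mathcal E_2$. By case (a) of Lemma 2, any member of $\mathcal F_{R,\mathcal A}$ would give $0\ge R$. So the region is empty.

(2) Suppose no two members of $\mathcal A$ cover a source-sink cut. Take any $N\ge|\mathcal V|-1$, and let every node send its whole current view on every outgoing edge in every slot. By induction on the slot, finite alphabets suffice, so this scheme is on some flow.

Consider two runs with different messages, whose altered edges lie in $\mathcal E_1\in\mathcal A$ and $\mathcal E_2\in\mathcal A$ respectively. Let $\mathcal S_i$ be the set of nodes whose views at time $i$ differ between the runs. Then $\{v_s\}=\mathcal S_0\subseteq\mathcal S_1\subseteq\cdots\subseteq\mathcal S_N$.

If $i<N$ and $v_t\notin\mathcal S_i$, then $\mathcal S_i$ defines a cut, so some edge outside $\mathcal E_1\cup\mathcal E_2$ leaves $\mathcal S_i$. In slot $i+1$, this edge delivers the view of its tail in both runs. Its head therefore joins $\mathcal S_{i+1}$. Thus $v_t\notin\mathcal S_N$ would give $|\mathcal S_N|\ge N+1\ge|\mathcal V|$, which is absurd.

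So the final view of $v_t$ determines the message, and the flow is feasible. □

## IV. Cut-Set Bound on $\mathcal F_{R,\mathcal A}$

### A. The Outer Bound

The next result is [11, Theorem 2].

*Theorem 2 (Cut-Set Outer Bound):* Let $R>0$, and fix a cut $\mathcal E_c$. If two members of $\mathcal A$, not necessarily distinct, cover $\mathcal E_c^F$, let $\mathcal B_{R,\mathcal A}(\mathcal E_c)=\varnothing$. Otherwise, let $\mathcal B_{R,\mathcal A}(\mathcal E_c)$ be the set of flows that satisfy

$$\big\|\mathbf f_{\mathcal E_c^F\setminus\mathcal E_1}\big\|_1\ge R\quad\text{for all }\mathcal E_1\in\mathcal A, \tag{3}$$

$$\big\|\mathbf f_{\mathcal E_c^F\setminus(\mathcal E_1\cup\mathcal E_2)}\big\|_1\ge R\quad\text{for all }\mathcal E_1,\mathcal E_2\in\mathcal A\text{ that both contain }\mathcal E_c^B. \tag{4}$$

Then $\mathcal F_{R,\mathcal A}\subseteq\mathcal B_{R,\mathcal A}(\mathcal E_c)$.

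*Proof:* The empty case, (3), and (4) are cases (a), (b), and (c) of Lemma 2. □

This completes the proof of both results of [11].

*Interpretation:* The two runs can always be made to agree on the forward edges in $\mathcal E_1\cup\mathcal E_2$. The only danger is that the copying reaches $\mathcal U$ through feedback and changes what is sent there, as it can in Example 1. The three clauses of the bound are three reasons why this cannot happen: there is nothing to reach, nothing is copied, or the feedback is blank.

### B. A Sharper Bound

The interpretation suggests one hypothesis that covers all three cases. The resulting bound is an analogue of [3, Lemmas 4 and 5] for arbitrary families $\mathcal A$ and for networks with cycles.

*Proposition 1:* Fix a cut and sets $\mathcal E_1,\mathcal E_2\in\mathcal A$. Define $\mathcal U$ as in Lemma 2, and $\mathcal Z,\mathcal D$ by (2). Assume that every directed walk that begins with an edge of $\mathcal D$ and ends with an edge of $\mathcal U$ uses an edge of $\mathcal Z$. Then (1) holds on $\mathcal F_{R,\mathcal A}$.

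*Proof:* Only Step 1 of Lemma 2 used (a)–(c). Let $\mathcal W$ be the set of nodes from which the tail of an edge of $\mathcal U$ can be reached without using $\mathcal Z$. It contains those tails. An edge outside $\mathcal Z$ with its head in $\mathcal W$ has its tail in $\mathcal W$, and by assumption it is not in $\mathcal D$.

So, in a tame run, every edge that ends in $\mathcal W$ either delivers a blank or is an intact edge that starts in $\mathcal W$. By induction on time, the views in $\mathcal W$ depend only on the message. This gives Step 1. □

*Example 2:* Take a four-node network of the kind studied in [3], with nodes $v_s,a,b,v_t$. It has one edge $e_1$ from $v_s$ to $a$ and two edges $e_2,e_3$ from $b$ to $v_t$, each with flow $R/2$. It also has three edges from $v_s$ to $b$, three from $a$ to $v_t$, and one from $a$ to $b$, each with flow $R$. The adversary controls at most one edge.

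This flow satisfies Theorem 2 on every cut. Indeed, each cut other than $\mathcal V_s=\{v_s,b\}$ has at least three forward edges with flow $R$. The cut $\{v_s,b\}$ has forward set $\{e_1,e_2,e_3\}$ and one backward edge, so (3) and (4) hold there too.

Now apply Proposition 1 to this last cut, with $\mathcal E_1=\{e_2\}$ and $\mathcal E_2=\{e_3\}$. Its hypothesis holds because no edge leaves $v_t$. It requires $f_{e_1}\ge R$, so the flow is not in $\mathcal F_{R,\mathcal A}$.

### C. Several Sinks

Suppose that every node of a nonempty set $\mathcal T\subseteq\mathcal V\setminus\{v_s\}$ must recover the message. The forwarding scheme in the proof of Theorem 1 depends neither on the sink nor on $\mathcal A$, so it serves all sinks at once. Hence, for $R>0$, a feasible multicast flow exists if and only if no two members of $\mathcal A$ cover a source-sink cut of any sink in $\mathcal T$.

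## V. Comparison With Earlier Proofs

The table shows what replaces each part of the proof in [11].

| Statement | Proof in [11] | Proof here |
|---|---|---|
| A covered cut forces rate zero | Lemma 1, stated without proof | Lemma 2(a) |
| Inequality (3) | Lemma 5, by revealing the attacked set | Lemma 2(b) |
| Inequality (4) | Lemma 6, by splicing codewords | Lemma 2(c) |
| Sufficiency | Lemmas 2 and 3, a spanning tree, families of paths, and a decoding rule | Growth of $\mathcal S_i$ |

The larger saving is in the first three rows, where one attack does the work of three arguments. The same three-way split occurs in [3, Lemma 2], which treats an adversary that controls any $z$ edges. The proof of [4, Theorem 1] is a single short argument, but it assumes an acyclic network and a cut without backward edges. There the forged words can be fixed in advance. Copying slot by slot removes the need for both assumptions.

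The saving in the last row is smaller, since the path arguments of [9] and [10] are already brief. Our version also dispenses with the passage from cuts to paths and with the scheduling of copies. The flow it uses can be very large, so it establishes feasibility but is not an economical allocation.

## VI. Conclusion

We have proved the feasibility condition and the cut-set outer bound of [11] in full, by comparing two runs of a code. When the runs copy from each other, they yield all the converse statements. When the nodes forward everything and no cut is covered by two adversarial sets, a difference between the messages must reach the sink. The exact feasible region of a general network is not determined by these arguments.

## References

[1] R. Singleton, "Maximum distance q-nary codes," *IEEE Trans. Inf. Theory*, vol. IT-10, no. 2, pp. 116–118, 1964.

[2] R. W. Yeung and N. Cai, "Network error correction, I: Basic concepts and upper bounds," *Commun. Inf. Syst.*, vol. 6, no. 1, pp. 19–35, 2006.

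[3] S. Kim, T. Ho, M. Effros, and A. S. Avestimehr, "Network error correction with unequal link capacities," *IEEE Trans. Inf. Theory*, vol. 57, no. 2, pp. 1144–1164, 2011. Numbering follows arXiv:1011.3870.

[4] O. Kosut, L. Tong, and D. Tse, "Polytope codes against adversaries in networks," *IEEE Trans. Inf. Theory*, vol. 60, no. 6, pp. 3308–3344, 2014. Numbering follows arXiv:1112.3307.

[5] D. Dolev, "The Byzantine generals strike again," *J. Algorithms*, vol. 3, no. 1, pp. 14–30, 1982.

[6] D. Dolev, C. Dwork, O. Waarts, and M. Yung, "Perfectly secure message transmission," *J. ACM*, vol. 40, no. 1, pp. 17–47, 1993.

[7] M. V. N. A. Kumar, P. R. Goundan, K. Srinathan, and C. Pandu Rangan, "On perfectly secure communication over arbitrary networks," in *Proc. ACM PODC*, 2002.

[8] Y. Desmedt, Y. Wang, and M. Burmester, "A complete characterization of tolerable adversary structures for secure point-to-point transmissions without feedback," in *Proc. ISAAC*, 2005.

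[9] A. Maurer, S. Tixeuil, and X. Défago, "Reliable communication in a dynamic network in the presence of Byzantine faults," arXiv:1402.0121, 2014.

[10] A. Hesterberg, A. Lincoln, and J. Lynch, "Improved connectivity condition for Byzantine fault tolerance," arXiv:1503.02774, 2015.

[11] Z. Xiao, Y. Li, M. Zhao, X. Xu, and J. Wang, "Allocation of network error correction flow to combat Byzantine attacks," *IEEE Trans. Commun.*, 2015, doi: 10.1109/TCOMM.2015.2438811.

[12] M. J. Fischer, N. A. Lynch, and M. Merritt, "Easy impossibility proofs for distributed consensus problems," *Distrib. Comput.*, vol. 1, no. 1, pp. 26–39, 1986.

[13] M. Pease, R. Shostak, and L. Lamport, "Reaching agreement in the presence of faults," *J. ACM*, vol. 27, no. 2, pp. 228–234, 1980.
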